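# Pathfollowing with jumps beyond JJT-regularity: an exact criterion for success and a bound on the number of jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a one-parametric optimization problem with compact feasible region, we ask when local minimizers can be followed up to $t=1$ if jumps are made only by feasible descent. We prove a necessary and sufficient condition for two classes: $C^1$ problems with finitely many Fritz John points for each parameter value, and all problems with continuous definable (for instance real analytic) data. For polynomial data of degree at most $d\ge2$ in $n$ variables with $k$ inequalities, $((k+1)d)^{O(n)}$ jumps then suffice. For $d\ge 4$ and $n\ge2$, as many as $d^{n-1}$ can be necessary.

For $C^2$ constraints, Condition B of Gómez Bofill is weakened to a second order condition, which is exact for problems regular in the sense of Jongen, Jonker and Twilt. Without that regularity, it still yields feasible curves with velocity in $L^p$ for any given $p<2$, and this range is optimal.

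Keywords: Parametric optimization, jumps, turning points, degenerate singularities

## 1 Introduction

We study families of optimization problems

$$P(t)\qquad \min\{f(x,t)\mid x\in M(t)\},$$

where

$$M(t)=\{x\in\mathbb R^n\mid h_i(x,t)=0,\ i\in I,\ \ g_j(x,t)\ge 0,\ j\in J\},$$

the index sets are finite and $|I|<n$. When such a family serves as an embedding, a solution of $P(0)$ is known and $P(1)$ is the problem of interest. One follows local minimizers while $t$ increases. Where a branch ends, a feasible descent at fixed $t$ may lead to another branch. This is a jump.

The classical theory of jumps [13, 15] concerns the class $\mathcal F$ of problems regular in the sense of Jongen, Jonker and Twilt [17] (JJT-regular problems). For inequality constrained problems in $\mathcal F$, Gómez Bofill [12, Theorem 1] proved that a sign condition on singular multipliers, Condition B, puts every turning point without jump in positive position. Such points do not obstruct increasing $t$. He notes that this also follows from results of Rückmann.

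That theorem does not cover degenerate problems, its condition is not necessary, and it does not count the jumps. We address all three points.

Theorem 1 shows that a path with jumps leads from every feasible point to $t=1$ if and only if there is no *trap*. Roughly, a trap is a set of minimizers near which the feasible set disappears. We assume compactness and one of two hypotheses. The first, finiteness of the Fritz John sets for $C^1$ data, covers $\mathcal F$. The second covers all real analytic data, even with continua of minimizers and no constraint qualification. For polynomial data we bound the number of jumps. When the number of inequalities is bounded, the bound is optimal up to the constant in the exponent.

Theorem 2 gives a multiplier test for $C^2$ constraints, Condition C, which excludes traps and is weaker than Condition B. In $\mathcal F$ it fails exactly at the turning points without jump in negative position. In general it is equivalent to the existence of feasible curves with a Sobolev estimate that is uniform under perturbations.

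The closest results to Theorem 1 outside $\mathcal F$ concern limits of gradient flows. Agostiniani and Rossi [2] obtain curves of critical points with jumps when critical points are isolated. Agostiniani, Rossi and Savaré [3] admit continua of critical points. In these works the domain does not move, and the limit curves need not consist of local minimizers (see [21]). From [2] we take the idea that passing between isolated critical points costs a definite amount of energy. We also use the persistence argument for minimizing sets [20], and the deformations and separating linear forms of real algebraic geometry [7].

The index bound in Condition C is not new as a solvability criterion. It comes from second order open mapping theorems [1, Chapter 20] and the theory of abnormal extremals [4]. Square-root distance estimates at abnormal points are found in [5, 6]. Such estimates alone do not give curves of finite length, since $N$ steps of length $N^{-1/2}$ add up to $N^{1/2}$. Constructing these curves is the main content of Theorem 2. Hauswirth et al. [16] obtain absolutely continuous feasible curves under a forward Lipschitz assumption, which Condition C does not imply. Chitour, Ji and Trélat [9] lift paths through singular points by estimating the least eigenvalue of a Gramian. Our induction by rescaling is similar in spirit to that of Parusiński and Rainer for roots of polynomials [18].

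Section 2 collects definitions and known facts. Section 3 contains the two theorems. Section 4 applies them to an embedding that includes the interior embedding of [12]. Section 5 discusses the scope of the results.

## 2 Preliminary notions

We write $z=(x,t)$ and $c=(h,g)$, and we let $J_0(z)$ index the active inequalities. Multipliers are row vectors, and $\mathbb B(x,r)$ is a closed ball. All data are at least continuous. Put

$$\mathcal M=\{(x,t)\mid 0\le t\le1,\ x\in M(t)\}.$$

**Definition 1.** For $C^1$ data, $x\in M(t)$ is a *Fritz John point* (FJ point) of $P(t)$ if

$$u_0D_xf(z)=\lambda D_xc(z)$$

for some $(u_0,\lambda)\neq0$ with $u_0\ge0$, $\lambda_j\ge0$ on $J_0(z)$ and $\lambda_j=0$ on $J\setminus J_0(z)$. If $u_0=0$, then $\lambda$ is a *singular multiplier*.

Local minimizers are FJ points, and the FJ pairs $(x,t)$ form a closed set. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds exactly where there is no singular multiplier. Near such a point, Robinson's theorem [19] bounds the distance to the feasible set by a constant times the constraint violation, uniformly in the parameters.

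**Proposition 1.** *Let the data be $C^1$ and let $\bar z$ be feasible.*

*a) If MFCQ holds at $\bar z$, then $\operatorname{dist}(\bar x,M(t))\to0$ as $t\to\bar t$.*

*b) If $\bar x$ is not an FJ point, there are $\kappa,\varepsilon_0>0$ with the following property. For all feasible $(x,t)$ near $\bar z$ and $0<\varepsilon\le\varepsilon_0$, some $y\in M(t)\cap\mathbb B(x,\varepsilon)$ has $f(y,t)\le f(x,t)-\kappa\varepsilon$.*

**Proof.** Part a) is immediate from Robinson's theorem. For b), add the constraint $f(\cdot,t)\le\alpha$ with a new parameter $\alpha$. The enlarged system satisfies MFCQ at $\bar z$ for $\alpha=f(\bar z)$. Apply the theorem with $\alpha=f(x,t)-\kappa\varepsilon$, where $1/\kappa$ is its constant. $\square$

### 2.1 Turning points and paths with jumps

At a feasible point, let $m$ be the number of active constraints, equalities included. Let $A$ be the $m\times n$ matrix of their derivatives in $x$. The point is *generalized critical* (g.c.) if $D_xf$ and the rows of $A$ are linearly dependent. The class $\mathcal F$ consists of the $C^3$ problems whose g.c. points all belong to the five types of [17]. We need only these facts about it.

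**Proposition 2** ([17]; see also [13]). *The class $\mathcal F$ is dense in the strong topology $C^3_s$. For a problem in $\mathcal F$:*

*a) The g.c. points of each $P(t)$ are isolated.*

*b) If $\lambda$ is a singular multiplier, then $\operatorname{rank}A=m-1$, $\lambda_j>0$ on $J_0$, $\lambda D_tc\ne0$, and $\lambda D_x^2c$ is nondegenerate on $\ker A$.*

**Definition 2.** A g.c. point $\bar z$ is a *turning point in negative (positive) position* if all nearby g.c. points have $t\le\bar t$ ($t\ge\bar t$). It is *without jump* if $\bar x$ is a strict local minimizer of $P(\bar t)$. A feasible point $\bar z$ is *terminal* if all nearby feasible points have $t\le\bar t$.

The positions are defined as in [12]. At the points where [12, 15] have no jump, a component of $M(\bar t)$ reduces to $\{\bar x\}$ [13, Chapter 5]. Our definition therefore includes those points.

**Proposition 3.** *Let the data be $C^1$.*

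*a) A terminal point has a singular multiplier with $\lambda D_tc\le0$.*

*b) A point without jump is a turning point in negative position if and only if it is terminal.*

*c) If $\bar z$ is terminal and the FJ points of $P(\bar t)$ are isolated, then $\bar x$ is isolated in $M(\bar t)$.*

**Proof.** Part a) is the Fritz John rule for maximizing $t$ over the feasible pairs.

In b), terminality clearly implies negative position. If $\bar z$ is not terminal, take feasible $(y_\nu,t_\nu)\to\bar z$ with $t_\nu>\bar t$. For small $r$, the minimizers of $f(\cdot,t_\nu)$ on $M(t_\nu)\cap\mathbb B(\bar x,r)$ tend to the strict minimizer $\bar x$. They are eventually local minimizers, hence g.c. points.

In c), all points of $M(\bar t)$ near $\bar x$ are terminal, so they are FJ points by a). $\square$

**Definition 3.** A *descent curve* of $P(t)$ is a continuous curve in $M(t)$ along which $f(\cdot,t)$ does not increase. A *path with jumps* from $(x^0,s)\in\mathcal M$ is a right-continuous map $x:[s,1]\to\mathbb R^n$ with left limits, where $x(s-):=x^0$, such that for every $t\in[s,1]$:

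1. $x(t)$ is a local minimizer of $P(t)$;
2. a descent curve of $P(t)$ leads from $x(t-)$ to $x(t)$.

A *jump* occurs where $x(t-)\ne x(t)$.

**Definition 4.** A *bottom* of $P(t)$ is a connected component $X$ of a set $\{x\in M(t)\mid f(x,t)\le v\}$ such that $f(\cdot,t)=v$ on $X$. It is a *trap* if $0\le t<1$ and every point of $X\times\{t\}$ is terminal.

Let $\operatorname{ind}$ denote the number of positive eigenvalues of a quadratic form. We consider two conditions at a feasible point. The first is that of [12].

**Condition B.** Every singular multiplier satisfies $\lambda D_tc>0$.

**Condition C.** Every singular multiplier satisfies

$$\lambda D_tc>0\qquad\text{or}\qquad \operatorname{ind}\big(\lambda D_x^2c|_{\ker A}\big)\ge m-\operatorname{rank}A .$$

### 2.2 Definable sets

"Definable" refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets and the structure generated by real analytic functions restricted to compact boxes. We use the following facts from [10, 11].

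**(D1)** A definable set has finitely many components, and they are path connected. An infinite definable set contains an injective continuous definable arc. A definable function of one variable is piecewise continuous and piecewise constant or strictly monotone. If bounded, it has one-sided limits.

**(D2)** Let $Z\subset\mathbb R^n\times[0,1]$ be definable with finite fibres $Z(t)$. There is a finite set $E\subset[0,1]$ containing $0$ and $1$ such that, over each interval of $[0,1]\setminus E$, the set $Z$ is a finite disjoint union of graphs of continuous definable maps on that interval. We call $E$ a *partition set* of $Z$. For semialgebraic $Z$ the maps can be taken analytic.

**(D3)** A continuous definable function on a compact definable set becomes, after a homeomorphism, a function on a finite simplicial complex that is affine on each simplex.

We also need the following bounds from [7, Chapters 7, 11 and 14].

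**(D4)** Consider $s\ge1$ polynomials of degree at most $d\ge2$ in $l$ variables. They realize at most $(sd)^{O(l)}$ sign patterns. If a set described by them is projected to a space of bounded dimension, the image is described by $(sd)^{O(l)}$ polynomials of degree $d^{O(l)}$. For bounded $l$, the numbers and degrees of the polynomials in quantifier elimination are $(sd)^{O(1)}$, and so is the number of cells of an adapted cylindrical decomposition.

## 3 Main results

### 3.1 The criterion for success

**Theorem 1.** *Let $\mathcal M$ be compact and assume one of the following.*

**(H1)** *The data are $C^1$, and each $P(t)$, $0\le t\le1$, has finitely many FJ points.*

**(H2)** *The set $\mathcal M$ and the continuous function $f|_{\mathcal M}$ are definable.*

*Then a path with jumps starts from every point of $\mathcal M$ if and only if there is no trap. In that case the paths can be chosen as follows.*

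*a) Under (H1), every jump follows a curve on which $f$ strictly decreases.*

*b) Under (H2), the number of jumps has a finite bound independent of the starting point.*

*c) For polynomial data of degree at most $d$ in $(x,t)$, $d\ge2$, there are at most $((|J|+1)d)^{Kn}$ jumps, with an absolute constant $K$.*

For a problem in $\mathcal F$ with compact $\mathcal M$, (H1) holds. By Propositions 2 and 3, its traps are exactly the turning points without jump in negative position with $0\le t<1$. Condition B excludes traps for all $C^1$ data, by Proposition 3 a).

**Proof.** A descent curve that starts in a trap stays in it. A path starting there would have $(x(s),s)$ terminal, contradicting right-continuity. This proves necessity. We now assume that there is no trap and prove the rest in three parts.

**Part I: the case (H1).** By Proposition 3 c), a terminal point with $0\le t<1$ would form a trap, so there is none. Put

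$$\omega(\varepsilon)=\sup\{\operatorname{dist}(x,M(t'))\mid (x,t)\in\mathcal M,\ t\le t'\le\min(1,t+\varepsilon)\}.$$

*Claim I.* $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Otherwise there are $(x_\nu,t_\nu)\to\bar z$ in $\mathcal M$, numbers $t'_\nu\in[t_\nu,1]$ tending to $\bar t$, and $r>0$ with $M(t'_\nu)\cap\mathbb B(\bar x,r)=\emptyset$.

If $\bar x$ is not isolated in $M(\bar t)$, then by (H1) MFCQ holds at points of $M(\bar t)$ arbitrarily near $\bar x$. This contradicts Proposition 1 a).

If $\bar x$ is isolated, shrink $r$ so that $M(t)$ misses the boundary of the ball for $t$ near $\bar t$. For large $\nu$, maximize $t$ over $\mathcal M\cap(\mathbb B(\bar x,r)\times[t_\nu,t'_\nu])$. A maximizer has $t<t'_\nu$ and lies in the open ball, so it is terminal. This contradiction proves Claim I.

Next we define a descent routine with step $\varepsilon$, starting at $y_0\in M(t)$. Stop if $y_i$ is a local minimizer. Otherwise let $y_{i+1}$ minimize $f(\cdot,t)$ on $M(t)\cap\mathbb B(y_i,\varepsilon)$. The values strictly decrease, so $|y_l-y_i|>\varepsilon$ for $l\ge i+2$. By compactness the routine stops.

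For $a,b\in M(\bar t)$, write $a\succeq b$ if $a=b$ or if a curve in $M(\bar t)$ with strictly decreasing $f(\cdot,\bar t)$ leads from $a$ to $b$. This is a partial order.

*Claim II.* Let $t_\nu\to\bar t$ in $[0,1]$ and $\varepsilon_\nu\to0$. Suppose the routine for $P(t_\nu)$ with step $\varepsilon_\nu$ leads from $a_\nu$ to $b_\nu$, where $a_\nu\to a$ and $b_\nu\to b$. Then $a\succeq b$.

Let $Y$ be the finite nonempty set of FJ points of $P(\bar t)$. Given $\delta>0$, put $r=\delta/(8|Y|)$. By Proposition 1 b) and compactness, there is $\kappa>0$ such that, for large $\nu$, each step starting at distance at least $r$ from $Y$ lowers $f$ by at least $\kappa$ times its length.

Suppose $|y_l-y_i|\ge\delta$ and $\varepsilon_\nu\le r$. On the polygon between these iterates, $|\cdot-y_i|$ takes all values in $[0,\delta]$. Segments starting within $r$ of $Y$ account for values of measure at most $4r|Y|=\delta/2$. The other segments thus have total length at least $\delta/2$. Hence, for large $\nu$,

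$$|y_l-y_i|\ge\delta\quad\Longrightarrow\quad|f(y_l,t_\nu)-f(y_i,t_\nu)|\ge\kappa\delta/2. \tag{1}$$

If $a\ne b$, this gives $f(a,\bar t)>f(b,\bar t)$. Define $\gamma_\nu(f(y_i,t_\nu))=y_i$, interpolate affinely, and extend by constants. By (1), the maps $\gamma_\nu$ are equicontinuous. A subsequence converges uniformly to a curve $\gamma$ with

$$\gamma(v)\in M(\bar t),\qquad f(\gamma(v),\bar t)=v\qquad\text{for } f(b,\bar t)\le v\le f(a,\bar t).$$

Its endpoints are $b$ and $a$. This proves Claim II.

Fix $(x^0,s)\in\mathcal M$. A *run of accuracy* $\varepsilon$ uses a grid $s=t_0<\dots<t_N=1$ of mesh at most $\varepsilon$ and the routine with step $\varepsilon$. At $t_0$ the routine starts from $x^0$. At $t_{i+1}$ it starts from a point of $M(t_{i+1})$ nearest to the previous output. By Claim I, runs exist for all small $\varepsilon$ and all such grids.

For $t\in[s,1]$, the local minimizers of $P(t)$ form a finite nonempty set. The product of these sets is compact by Tychonoff's theorem. For finite $S\subset[s,1]$ and $\varepsilon>0$, consider the elements of the product that agree on $S$ with the outputs of a run of accuracy at most $\varepsilon$ whose grid contains $S$. These sets are closed and have the finite intersection property. Choose $x(\cdot)$ in all of them. (This is the argument of Rado's selection principle.)

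Fix $\bar t\in[s,1]$, and let $Y$ be as above. As $t\to\bar t$, the FJ points of $P(t)$ approach $Y$ uniformly. Label each by its nearest point in $Y$. There is $\eta>0$ such that, in every run of accuracy at most $\eta$, the labels of consecutive outputs within time $\eta$ of $\bar t$ are nonincreasing for $\succeq$. Otherwise a sequence of counterexamples would contradict Claims I and II.

By transitivity and the choice of $x(\cdot)$, the label of $x(t)$ is nonincreasing near $\bar t$. Since $Y$ is finite, the label is constant on an interval on each side of $\bar t$. The one-sided limits therefore exist, and, wherever they are defined,

$$x(\bar t-)\succeq x(\bar t)\succeq x(\bar t+).$$

For $\bar t=s$, the first relation is Claim II with $a_\nu=x^0$. No strictly decreasing curve starts at the local minimizer $x(\bar t)$, so $x(\bar t+)=x(\bar t)$. Thus $x(\cdot)$ is a path with jumps satisfying a).

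**Part II: the case (H2).** By (D1), each bottom $X$ of $P(t)$ is path connected. It also has a compact neighbourhood $W$ with

$$X=\operatorname{argmin}\{f(x,t)\mid x\in M(t)\cap W\}. \tag{2}$$

In particular, its points are local minimizers.

From any point of $M(t)$, a descent curve leads to a bottom. To see this, use (D3). From any point one can descend to a lowest vertex of its simplex. Among all vertices reachable by descent, choose one of least value $v$, and let $X$ be its component in $\{f\le v\}$. If $X$ contained a lower point, a polygon in $X$ to that point would keep the value $v$ until it first descends. Then a lower vertex would be reachable. So $X$ is a bottom.

We need a definable set $Z$ such that

$$Z(t)\text{ is finite, consists of local minimizers, and meets every bottom of }P(t). \tag{3}$$

Take for $Z(t)$ the local minimizers on $M(t)$ of $(f(\cdot,t),x_1,\dots,x_n)$ in the lexicographic order. By (2), it contains the lexicographic minimum of each bottom. If it were infinite, it would contain an injective arc on which each of these $n+1$ functions is constant or strictly monotone. Interior points of that arc are not lexicographic local minimizers. Hence (3) holds.

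Now let $Z$ be any definable set with (3), and let $E$ be a partition set of $Z$. Let $X$ be a bottom at $\bar t<1$, with $W$ as in (2). Let $t^+$ be the first element of $E$ after $\bar t$.

Since $X$ is not a trap, there are feasible $(y_\nu,t_\nu)$ with $t_\nu>\bar t$ that tend to a point of $X\times\{\bar t\}$. Let $X_\nu$ be the set of minimizers of $f(\cdot,t_\nu)$ on $M(t_\nu)\cap W$. Comparison with $y_\nu$ shows that all cluster points of these sets lie in $X$. So $X_\nu\subset\operatorname{int}W$ for large $\nu$. Then $X_\nu$ is open and closed in its sublevel set, and its components are bottoms. It therefore contains a point of $Z(t_\nu)$.

Infinitely many of these points lie on one graph of $Z$ over $(\bar t,t^+)$. This graph has limits at both ends, and its limit at $\bar t$ lies in $X$.

To construct the path, descend to a bottom, move inside it to the limit just found, and follow the graph up to $t^+$. Repeat from the limit at $t^+$. At $t=1$, descend to a bottom and stop. There are at most $|E|+1$ jumps, which proves b).

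**Part III: polynomial data.** Put $N=((|J|+1)d)^n$. We construct a set $Z$ with (3) that has a partition set of size $N^{O(1)}$.

Fix a closed ball whose interior contains all $M(t)$, $0\le t\le 1$. For $0<\varepsilon\le1$, let $\Gamma_\varepsilon(t)$ be the set of critical points in this ball of

$$\Psi_\varepsilon(x)=f(x,t)+\frac1\varepsilon\Big(\sum_{i\in I} h_i(x,t)^2+\sum_{j\in J}\min\{g_j(x,t),0\}^2\Big)+\varepsilon\sum_{i=1}^nx_i^{2d+2}.$$

For each sign pattern of $g$, the critical points solve a polynomial system whose $i$th equation has a nonzero multiple of $x_i^{2d+1}$ as its only term of highest degree. Such a system has finitely many solutions.

Let $\Gamma(t)$ be the set of cluster points of $\Gamma_\varepsilon(t)$ as $\varepsilon\to0$. It is finite by (D1) and (D2), applied to the variable $\varepsilon$. It meets every bottom $X$. Indeed, choose $W$ in (2) inside the ball. The minimizers of $\Psi_\varepsilon$ on $W$ cluster only in $X$, so they are critical points for small $\varepsilon$. Hence

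$$Z(t)=\{x\in\Gamma(t)\mid x\text{ is a local minimizer of }P(t)\}$$

defines a semialgebraic set with (3).

Decompose $\Gamma$ into analytic graphs by (D2). Choose a linear form $\ell$ that separates these graphs at one time in each interval. A nonzero analytic semialgebraic function has finitely many zeros. So the set $E_0$ of times at which $\ell$ is not injective on $\Gamma(t)$ is finite.

Call a set *small* if it lies in a space of bounded dimension and is described by $N^{O(1)}$ polynomials of degree $N^{O(1)}$. All implied constants are absolute. By (D4), first order formulas in boundedly many variables preserve smallness.

The set $\{(x,y,t,\varepsilon)\mid x\in\Gamma_\varepsilon(t),\ y\in M(t)\}$ is a union of $N^{O(1)}$ sets, one for each realized sign pattern of $g(x,t)$. After summing squares of equations, each is described by $O(|J|+1)$ polynomials of degree $O(d)$. By (D4), the image of this union under

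$$(x,y,t,\varepsilon)\mapsto\big(t,\varepsilon,\ell(x),|y-x|^2,f(y,t)-f(x,t)\big)$$

is small. Taking cluster points as $\varepsilon\to0$ at fixed $t$ is a first order operation. By compactness it commutes with taking this image. Consequently

$$R=\big\{\big(t,\ell(x),|y-x|^2,f(y,t)-f(x,t)\big)\ \big|\ x\in\Gamma(t),\ y\in M(t)\big\}$$

is small. In the same way, each $\Gamma^i=\{(t,\ell(x),x_i)\mid x\in\Gamma(t)\}$ is small.

A time $t$ belongs to $E_0$ exactly when some $\Gamma^i$ has two points over the same pair $(t,u)$. Thus $E_0$ is a union of $n\le N$ finite small sets, and $|E_0|\le N^{O(1)}$.

For $t\notin E_0$, a point $x\in\Gamma(t)$ with $\ell(x)=u$ is feasible exactly when $(t,u,0,0)\in R$. It is then a local minimizer exactly when, for some $\delta>0$, no $(t,u,a,b)\in R$ has $a<\delta$ and $b<0$. Therefore the sets

$$Z^i=\{(t,\ell(x),x_i)\mid t\notin E_0,\ x\in Z(t)\},\qquad i=1,\dots,n,$$

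are small. Take a cylindrical decomposition of $\mathbb R^3$ adapted to all of them. It cuts the $t$-axis at $N^{O(1)}$ points. Between these points and those of $E_0$, the values of $\ell$ on $Z(t)$ form disjoint continuous graphs, and every $x_i$ is continuous along each graph. This gives the required partition set, and c) follows from Part II. $\square$

**Remark 1.** The bound in c) cannot be subexponential. Let $n\ge2$, $d\ge4$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Minimize $x_n^4/4-x_n^2/2-x_{n-1}x_n$ subject to

$$x_1=T_d(2t-1),\qquad x_i=T_d(x_{i-1})\ \ (2\le i<n),\qquad 4-x_n^2\ge0.$$

MFCQ holds everywhere, and $x_{n-1}$ passes $d^{n-1}$ times between $-1$ and $1$. Every local minimizer has $3x_n^2\ge1$. When $x_{n-1}=\pm1$, it is unique and $x_n$ has the same sign as $x_{n-1}$. So every path from $t=0$ has at least $d^{n-1}$ jumps.

**Remark 2.** Let $n=1$, $g=4-x^2$, $a=e^{-1/(1-t)^2}$ and $b=\sin\frac1{1-t}$. The following objectives extend smoothly to $t=1$.

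For $f=x^4/4-a^2x^2/2-a^3bx$, (H1) holds. The argument of Remark 1, applied to $x/a$, shows that infinitely many jumps are necessary.

For $f=a(x-b)^2$ there is no trap. There is also no path from $t=0$, since $b$ has no limit at $1$. So smoothness alone cannot replace (H1) or (H2).

### 3.2 The second order condition

Call $\tilde c$ an *$\varepsilon$-perturbation* of $c$ if their $C^2$ distance on $\mathbb B(\bar z,1)$ is at most $\varepsilon$.

**Theorem 2.** *Let $c$ be $C^2$, let $\bar z$ be feasible, and fix $1<p<2$. The following are equivalent.*

*a) Condition C holds at $\bar z$.*

*b) There are $\varepsilon,\tau,L>0$ and a neighbourhood $U$ of $\bar z$ with the following property. Let $\tilde c$ be an $\varepsilon$-perturbation and let $(x^0,s)\in U$ be feasible for $\tilde c$. Then there is an absolutely continuous $x:[s,s+\tau]\to\mathbb R^n$ with $x(s)=x^0$, with $\tilde h(x(t),t)=0$ and $\tilde g(x(t),t)>0$ for $t>s$, and with*

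$$\int_a^b|\dot x|^p\,dt\le L^p(b-a)^{1-p/2}\qquad\text{on every subinterval }[a,b]. \tag{4}$$

*c) There are $\varepsilon>0$ and a neighbourhood of $\bar z$ in which no $\varepsilon$-perturbation has a terminal point.*

*If $f$ and $c$ are $C^3$, these are also equivalent to:*

*d) There are a neighbourhood $U$ of $\bar z$ and a $C^3_s$-neighbourhood of $(f,c)$ in which no problem of $\mathcal F$ has a turning point without jump in negative position in $U$.*

*If $(f,c)\in\mathcal F$, Condition C fails exactly at the turning points without jump in negative position.*

By Hölder's inequality, (4) bounds the length over $[a,b]$ by $L\sqrt{b-a}$. By c) and Proposition 3 b), the conclusion of [12, Theorem 1] holds under Condition C for any $C^1$ objective. Equality constraints are allowed, and JJT-regularity is not needed.

The main step is a lifting result for maps $G(x,y)\in\mathbb R^m$, where $w=(x,y)\in\mathbb R^n\times\mathbb R^k$. Here $n,m\ge0$ and $k\ge1$ are arbitrary. Let $\Delta$ be the convex hull of the unit vectors $e_i\in\mathbb R^k$.

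A *jet* is a triple $(A,B,H)$ of possible values of $(D_xG,D_yG,D^2G)$. We write $Q$ for the $xx$-block of $H$ and measure distances by the largest of the three operator norms. A jet is *admissible* if

$$\lambda\ne0,\quad\lambda A=0,\quad\lambda B\le0\quad\Longrightarrow\quad\operatorname{ind}(\lambda Q|_{\ker A})\ge m-\operatorname{rank}A.$$

An *$L$-curve* is an absolutely continuous curve $w=(x,y)$ that has $\dot y\in\Delta$ almost everywhere and satisfies (4) with $\dot w$ in place of $\dot x$. On a fixed interval, a sequence of $L$-curves with bounded starting points has a subsequence converging uniformly to an $L$-curve. This follows from the Arzelà–Ascoli theorem, weak compactness in $L^p$ and convexity of $\Delta$.

A jet is *liftable* if there are $\varepsilon\in(0,1]$ and $L\ge1$ with the following property. Let $0<\tau\le\varepsilon$, and let $G$ be $C^2$ near $\mathbb B(w_0,L\sqrt\tau)$, with all its jets on this ball $\varepsilon$-close to the given one. Then $G$ is constant along some $L$-curve on $[0,\tau]$ starting at $w_0$.

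**Proposition 4.** *Every admissible jet is liftable.*

**Proof.** Liftability persists when $\varepsilon$ is decreased or $L$ is increased. By a finite cover, common constants exist for any compact set $\mathcal K$ of liftable jets. Since first derivatives vary little on a small ball, there are $\varepsilon_1,\tau_1,L_1>0$ with this property:

**(U)** For $\tau\le\tau_1$, the required $L_1$-curve exists provided that, for some $(A,B,H)\in\mathcal K$, the derivative $DG(w_0)$ is $\varepsilon_1$-close to $(A,B)$ and $D^2G$ is $\varepsilon_1$-close to $H$ on $\mathbb B(w_0,L_1\sqrt\tau)$.

We use induction on $m$. For $m=0$, keep $x$ fixed and take $\dot y=e_1$. Let $m\ge1$. Below, the constants $C$ depend only on the jet and on $p$, and $\varepsilon$ is chosen sufficiently small after them.

**Case 1: $A\ne0$.** We may assume $A_{11}\ne0$. Write $w=(x_1,w')$. On the ball, $|D_{x_1}G_1|\ge|A_{11}|/2$ and $|DG|\le C$. By monotonicity in $x_1$ and the implicit function theorem, $G_1=G_1(w_0)$ has a $C^2$ solution $x_1=\varphi(w')$ through $w_0$ for $|w'-w_0'|<L\sqrt\tau/C$, with $|D\varphi|\le C$.

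Put $\Phi(w')=(\varphi(w'),w')$ and $G'=(G_2,\dots,G_m)\circ\Phi$. The jet of $G'$ at $w'$ is a continuous function of the jet of $G$ at $\Phi(w')$. Let $(A',B',H')$ be the value of this function at $(A,B,H)$.

Extend $\lambda'\in\mathbb R^{m-1}$ to $\lambda=(\lambda_1,\lambda')$ so that the first entry of $\lambda A$ vanishes. The functions $\lambda'G'$ and $\lambda G\circ\Phi$ differ by a constant. So, at the given jet, $\lambda'(A',B')$ is $\lambda(A,B)$ with its first entry deleted, and

$$\lambda'H'=\lambda H(D\Phi\,\cdot,D\Phi\,\cdot).$$

Moreover, $D\Phi$ maps $\ker A'$ isomorphically onto $\ker A$, so $\operatorname{rank}A'=\operatorname{rank}A-1$. The reduced jet is thus admissible, and it is liftable by induction. For large $L$, the image under $\Phi$ of its curve is the required curve.

In the remaining cases $A=0$. The set $\Lambda=\{\lambda\mid|\lambda|=1,\ \operatorname{ind}\lambda Q<m\}$ is compact. Admissibility gives $\gamma>0$ with $\max_i\lambda Be_i\ge\gamma$ on $\Lambda$. Restricting a form to a subspace lowers its index by at most the codimension. Hence:

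**(V)** Every jet $(\hat A,\hat B,\hat H)$ with $xx$-block $Q$ and $\max_i\lambda\hat Be_i>0$ on $\Lambda$ is admissible.

Put $\rho(w)=|D_xG(w)|$, so that $\rho\le\varepsilon$.

**Case 2: $A=0$ and $0\notin B\Delta$.** Choose a row vector $\ell$ and $\kappa>0$ with $\ell Bv\ge2\kappa$ on $\Delta$. We move $x$ only orthogonally to $\{\xi\mid Q(\xi,\cdot)=0\}$, which changes none of the indices. So we may assume $|\xi|\le C|Q(\xi,\cdot)|$ for all $\xi$. Admissibility for $-\ell$ gives $\xi_0$ with $\ell Q(\xi_0,\xi_0)<0$.

Let $w,w'$ lie in the ball, with $y'-y\in\sigma\Delta$ and $0\le\sigma\le\varepsilon$. Integrating $D^2G$ along the segment gives

$$|w'-w|\le C(\rho(w)+\rho(w')+\sigma).$$

A bound of the same form follows for $\rho$ on the segment. Integrating $\ell DG$ then gives

$$\ell G(w')-\ell G(w)\ge\kappa\sigma-C(\rho(w)+\rho(w'))^2. \tag{5}$$

At a point $w$ with $r=\rho(w)>0$, consider

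$$\hat G(\xi,\eta)=r^{-2}G(x+r\xi,\ y+r^2\eta).$$

We have $|D_\xi\hat G(0)|=1$. Also $D_\eta\hat G(0)$ is $\varepsilon$-close to $B$, and $D^2\hat G$ is $C\varepsilon$-close to $Q\oplus0$. The jets $(\hat A,B,Q\oplus0)$ with $|\hat A|=1$ form a compact set, and they are liftable by (V) and Case 1.

Apply (U) and scale back, multiplying time by $r^2$. For every $\vartheta\le\tau_1r^2$ we obtain an $L_1$-curve of duration $\vartheta$ from $w$ on which $G$ is constant. This uses $G$ only on $\mathbb B(w,L_1\sqrt\vartheta)$.

Concatenate such steps, with starting points $w_i$ and durations $\tau_1\rho(w_i)^2$, truncating at time $\tau$. By (5), steps with $r/2<\rho(w_i)\le r$ start within time $Cr^2$ of each other. Their starting times are at least $\tau_1r^2/4$ apart. So there are at most $C$ of them for each $r$.

Complete steps inside $[a,b]$ have $\tau_1\rho(w_i)^2\le b-a$. Summing over dyadic values of $r$ gives

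$$\sum_i\big(\tau_1\rho(w_i)^2\big)^{1-p/2}\le C(b-a)^{1-p/2}$$

for these steps. At most two other steps overlap $(a,b)$. The concatenation is therefore an $L_2$-curve, where $L_2$ is independent of $L$ and of the number of steps. With $L=2L_2+L_1+1$, all steps, including those below, stay in the prescribed ball.

The construction either reaches time $\tau$, or arrives at a time $\sigma^*<\tau$ at a point $w^*$ with $\rho(w^*)=0$. This arrival may be immediate or a limit of infinitely many steps.

In the second event, restart from $w_\delta=(x^*+\delta\xi_0,y^*)$ with small $\delta>0$. Taylor's formula gives $\ell G(w_\delta)<\ell G(w^*)$. By (5) with $w=w^*$, the new curve never meets $\{\rho=0\}$. It therefore exists for time $\tau-\sigma^*$. Letting $\delta\to0$ gives an $L_2$-curve from $w^*$ on which $G$ is constant. The two pieces form a $2L_2$-curve.

**Case 3: $A=0$ and $0\in B\Delta$.** At a point $w$, let $v\in\Delta$ minimize $|D_yG(w)v|$, and put

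$$r=\max\{\rho(w),|D_yG(w)v|\}\le\varepsilon.$$

Suppose $r>0$. With $\beta=4/\gamma$, define a linear map $S$ by $Se_i=(1-\beta r)v+\beta re_i$. Then $S\Delta\subset\Delta$ and $Sv=v$. Consider

$$\hat G(\xi,\eta)=r^{-2}G(x+r\xi,\ y+rS\eta).$$

Its first derivatives at $0$ are

$$\hat A=D_xG(w)/r,\qquad\hat Be_i=(1-\beta r)D_yG(w)v/r+\beta D_yG(w)e_i.$$

They are bounded by $C$. For $\varepsilon\le\gamma/2$ they satisfy

$$\max\Big\{|\hat A|,\ \min_{v'\in\Delta}|\hat Bv'|\Big\}=1,\qquad\max_i\lambda\hat Be_i\ge1\quad(\lambda\in\Lambda). \tag{6}$$

Also, $D^2\hat G$ is $C\varepsilon$-close to the pullback of $H$ by $(\xi,\eta)\mapsto(\xi,S\eta)$. This form is bounded by $C$ and has $xx$-block $Q$.

The jets bounded by $C$ that have $xx$-block $Q$ and satisfy (6) form a compact set. They are liftable by (V) and Cases 1 and 2. Apply (U) and scale back, multiplying time by $r$. For every $\vartheta\le\tau_1r$ we obtain a step of duration $\vartheta$ with $G$ constant, $\dot y\in\Delta$ and

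$$\int_a^b|\dot w|^p\le Cr^{p/2}(b-a)^{1-p/2}.$$

The step uses $G$ only within distance $C\sqrt\vartheta$ of $w$. For a complete step, $\vartheta=\tau_1r$, the integral is at most $C\vartheta$.

Fix $\delta>0$. Where $r\ge\delta$, make such a complete step. Where $r<\delta$, keep $x$ fixed and move $y$ with velocity $v$ for time $\delta$. During such a move, $G$ changes at rate at most $C\delta$. Finitely many steps, the last one truncated, reach time $\tau$.

On $[a,b]$, complete steps contribute at most $C(b-a)$ to $\int|\dot w|^p$. The at most two other steps contribute at most $C(b-a)^{1-p/2}$. Since $\tau\le1$, we obtain an $L_2$-curve with $L_2$ independent of $\delta$ and $L$. Thus all steps stay in the ball when $L$ is large. Along the curve, $|G-G(w_0)|\le C\delta$. Letting $\delta\to0$ completes the induction. $\square$

**Proof of Theorem 2.**

**Part I: sufficiency of Condition C.** Inequalities inactive at $\bar z$ stay strict nearby, so we omit them. Let $y$ have coordinates $y_0$ and $y_j$, $j\in J_0(\bar z)$, and let $\sigma$ be their sum. For $R>0$, let $G(x,y)$ have the components

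$$\tilde h_i(x,s+\sigma),\qquad\tilde g_j(x,s+\sigma)-Ry_j-\sigma/R.$$

For $\tilde c=c$ and $s=\bar t$, its jet at $(\bar x,0)$ has $A=D_xc$, $Q=D_x^2c$ and

$$\lambda Be_0=\lambda D_tc-\frac1R\sum_{j\in J_0}\lambda_j,\qquad\lambda Be_j=\lambda Be_0-R\lambda_j.$$

This jet is admissible for large $R$. Otherwise, violating unit vectors would cluster, as $R\to\infty$, at some $\lambda$ with $\lambda A=0$, $\lambda_j\ge0$, $\lambda D_tc\le0$ and $\operatorname{ind}(\lambda Q|_{\ker A})<m-\operatorname{rank}A$. This contradicts Condition C.

Fix such an $R$. For small $U$, $\varepsilon$ and $\tau$, Proposition 4 applies at $(x^0,0)$. Along the resulting curve, $\sigma$ equals the elapsed time, $\tilde h=0$ and $\tilde g_j\ge\sigma/R$. This proves b). Clearly b) implies c), and c) implies d) by Proposition 3 b).

**Part II: necessity.** First suppose that $\bar z$ has a singular multiplier with

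$$\operatorname{rank}A=m-1,\quad\lambda_j>0\ (j\in J_0),\quad\lambda D_tc<0,\quad\lambda D_x^2c|_{\ker A}\text{ negative definite}. \tag{7}$$

Normalize $\lambda D_tc=-1$. The active gradients in $(x,t)$ are independent, their common kernel is $\ker A\times\{0\}$, and $D(t+\lambda c)(\bar z)=0$. By the second order sufficient condition, $\bar z$ is a strict local maximizer of $t$ among feasible pairs. Independence ensures that small perturbations have feasible points near $\bar z$. Maximizing $t$ in a small ball then shows that they have terminal points near $\bar z$.

For a problem in $\mathcal F$, failure of Condition C implies (7) by Proposition 2 b). Together with Part I and Proposition 3, this proves the last assertion of the theorem.

Now let $\lambda$ violate Condition C for general data. We produce (7) by an arbitrarily small perturbation. If $m\le n+1$, the index inequality gives a subspace $\Pi\subset\ker A$ of dimension $n+1-m$ on which $\lambda D_x^2c$ is negative semidefinite.

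If $m>n+1$, we first choose a singular multiplier with $\lambda D_tc\le0$ whose support $S$ in $J_0$ satisfies $|I|+|S|\le n+1$. If the rows of $D_xh$ are dependent, a dependence with the appropriate sign will do. Otherwise the singular multipliers generate a pointed polyhedral cone, and one of its extreme rays has $\lambda D_tc\le0$. For this ray, the rows indexed by $I\cup S$ have a one-dimensional space of dependences, which gives the bound. Add small positive constants to some inequalities outside $S$ so that exactly $n+1$ constraints remain active, and put $\Pi=\{0\}$.

In both cases, choose $\tilde\lambda$ near $\lambda$ with positive components on the active inequalities. Project the columns of $A$ onto $\tilde\lambda^\perp$. This gives a linear map $\mathbb R^n/\Pi\to\tilde\lambda^\perp$ between spaces of dimension $m-1$, which we perturb to an isomorphism. Finally, perturb $D_tc$ and $D_x^2c$ to obtain the strict signs in (7).

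All these changes are realized by adding to $c$ a quadratic polynomial with arbitrarily small coefficients, multiplied by a fixed smooth cutoff. Hence c) fails.

For $C^3$ data, approximate the perturbed problem by one in $\mathcal F$. It still has a terminal point near $\bar z$. By Propositions 2 a) and 3, this is a turning point without jump in negative position. Hence d) fails. $\square$

**Remark 3.** The exponent $p=2$ cannot be reached. For $g=x^2-t$, Condition C holds at the origin and Condition B does not. An absolutely continuous feasible curve from the origin has $\int_0^t\dot x^2\ge x(t)^2/t\ge1$ for every $t>0$. Thus $\dot x\notin L^2$.

## 4 An embedding with an arbitrary starting point

Consider a problem with $C^2$ data,

$$(P)\qquad\min\{f(x)\mid h(x)=0,\ g(x)\ge0\}.$$

Choose $x^0\in\mathbb R^n$ and a vector $q$ with $q_i=h_i(x^0)$ for $i\in I$ and $q_j<g_j(x^0)$ for $j\in J$. Define $P(t)$ by the objective and constraint map

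$$tf(x)+(1-t)|x-x^0|^2,\qquad c(x)-(1-t)q. \tag{8}$$

Then $x^0$ is the unique global minimizer of $P(0)$.

**Theorem 3.** *Let the set $\mathcal M$ of (8) be compact, and assume one of the following.*

*i) $I=\emptyset$ and $q>0$.*

*ii) Whenever $\lambda\ne0$, $\lambda_j\ge0$ on $J$, $\lambda Dc(x)=0$ and $\lambda c(x)\le0$, we have $\operatorname{ind}\lambda D^2c(x)\ge|I|+|J|$.*

*Then Condition C holds on $\mathcal M$. If the data are real analytic, or if (H1) holds, a path with jumps leads from $(x^0,0)$ to a local minimizer of $(P)$. For analytic data, finitely many jumps suffice.*

**Proof.** The derivative of the constraint map in $t$ is $q$, so i) gives Condition B. Under ii), let $\lambda$ be a singular multiplier with $\lambda q\le0$. Complementarity gives $\lambda c(x)=(1-t)\lambda q\le0$. Hence $\lambda D^2c(x)$ has index at least $m$, and its restriction to $\ker A$ has index at least $m-\operatorname{rank}A$. In both cases Theorem 2 excludes traps, and Theorem 1 applies. $\square$

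Case i) is the interior embedding of [12]. There, its success rests on JJT-regularity, which is shown to be generic for fixed $(x^0,q)$. Theorem 3 covers every analytic problem with compact feasible set and every allowed choice of $(x^0,q)$.

Case ii) needs no feasible starting point. It is a second order analogue of the enlarged MFCQ used for embeddings (see [14]).

For an example, take the factorized semidefinite constraints of [8]:

$$c_i(Y)=\langle A_i,YY^T\rangle-b_i,$$

where the $A_i$ are symmetric and $Y$ has at least $|I|+|J|$ columns. Suppose that the $A_i$, $i\in I$, are independent. Suppose also that some positive definite $X$, put in place of $YY^T$, satisfies the equalities and satisfies the inequalities strictly.

Let $\lambda$ be as in ii), and put $A_\lambda=\sum\lambda_iA_i$. Then $A_\lambda Y=0$ and $\lambda b\ge0$. If $A_\lambda$ were negative semidefinite, we would have

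$$0\le\sum_i\lambda_i(\langle A_i,X\rangle-b_i)=\langle A_\lambda,X\rangle-\lambda b\le0.$$

This forces $\lambda_j=0$ on $J$ and $A_\lambda=0$, hence $\lambda=0$. So $A_\lambda$ has a positive eigenvalue, which gives a positive eigenvalue of $\lambda D^2c$ for each column of $Y$. Thus ii) holds. If the feasible set is bounded, the semidefinite system has no recession direction, so $\mathcal M$ is compact. Theorem 3 then applies to every analytic objective and every starting point.

The annulus $1\le|x|^2\le4$ in $\mathbb R^2$ is of this form. For $x^0=0$, its hole opens during the embedding, and Condition B fails there for every choice of $q$.

## 5 Concluding remarks

For compact $\mathcal M$ and under (H1) or (H2), traps are the only obstruction to pathfollowing with jumps. No classification of singularities is needed to see this. Condition C excludes traps, and by Theorem 2 it is the weakest condition that excludes turning points without jump in negative position stably under perturbation.

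Theorem 1 asserts the existence of a suitable path. It does not say that every choice of descent curves produces one, and part c) counts jumps rather than arithmetic operations. The curves of Theorem 2 are feasible but need not consist of minimizers. We have not determined the best constant $K$ in Theorem 1, or the exact dependence on the number of inequalities.
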